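# Fast diffusion sampling is provably near-lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the reverse SDE of a score-based generative model has KL error at most the score matching loss plus an initialization term. We give a sampler that keeps this guarantee, up to a factor $1+\eta$ on the loss and an additive $\varepsilon^2$, with $L\cdot\mathrm{poly}(1/\eta)\cdot\mathrm{polylog}(Ld/\varepsilon)$ score evaluations over a logarithmic time horizon. The only regularity hypothesis is that the score *estimate* is $L$-Lipschitz. The data may be any distribution with a finite second moment, and the loss may be arbitrarily large. The leading constant $1$ is optimal. Compared with the main theorem of Chen, Chewi, Lee, Li, Lu and Salim, this removes the smoothness assumption on the data, replaces total variation by KL divergence, removes the $\sqrt L$ amplification of the score error, and lowers the cost from $\widetilde O(L^2\sqrt d/\varepsilon)$. Because the bound holds for all data distributions at once, it also yields guarantees in Rényi divergence of every finite order when the data and the score errors are sub-Gaussian.

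## 1 Introduction

A score-based generative model (SGM) is trained by fitting a vector field $s_t$ to the score $\nabla\ln q_t$ of the noised data. The objective, up to an additive constant, is
$$
\mathcal L_s(q)=\int_0^T\mathbb E_{q_t}\|s_t-\nabla\ln q_t\|^2\,dt .
$$
This objective is justified by Girsanov's theorem. If the reverse SDE is run exactly with $s$ in place of the score, its output law satisfies
$$
\mathsf{KL}(q\,\|\,q_{\rm SDE})\le \mathsf{KL}(q_T\,\|\,\gamma^d)+\mathcal L_s(q), \tag{1}
$$
where $\gamma^d$ is the standard Gaussian [SDME21, Theorem 1]. No smoothness constant appears in (1), and the inequality is informative even when the loss is large. The SDE must be discretized, however, and the standard analysis takes a number of steps linear in the dimension $d$ [BDDD24].

Chen, Chewi, Lee, Li, Lu and Salim [CCL+23] showed that smoother dynamics can be cheaper. Their algorithm alternates the probability flow ODE with an underdamped Langevin corrector. Suppose that the true score and its estimate are both $L$-Lipschitz and differ by at most $\varepsilon_{\rm sc}$ in $L^2$. Their Theorem 3 then gives total variation error $O(\varepsilon+\sqrt L\,T\varepsilon_{\rm sc})$ in $\widetilde O(L^2\sqrt d/\varepsilon)$ steps. This is weaker than (1) in three ways. It needs smooth data, it amplifies the score error, and it becomes vacuous once $\sqrt L\,T\varepsilon_{\rm sc}$ reaches a constant.

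Without any smoothness, such a sacrifice is unavoidable. For general data and general estimates, a sampler making $Q$ queries must multiply the loss by a factor of order at least $d/Q$ [CCC+26, WZ26].

We show that this trade-off disappears when the estimate alone is Lipschitz. That is a property of the network and can be enforced during training, whereas smoothness of the true score is a property of an unknown distribution.

Our sampler keeps the predictor–corrector format of [CCL+23] and changes both components. The predictor simulates a particle coupled to a bath of harmonic oscillators. The corrector is one draw from a Brownian bridge. The main difficulty is to justify a discretization of very high order when the true score obeys no useful derivative bound and the estimate is merely Lipschitz and need not be a gradient.

### 1.1 Our contributions

- We recover (1) up to a factor $1+\eta$ on the loss, for arbitrary data and Lipschitz estimates, at a cost polylogarithmic in the dimension and accuracy (Theorem 2). The constant $1$ cannot be lowered (Proposition 4).
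- In the setting of [CCL+23], with their assumption on the true score deleted, we obtain total variation error $\varepsilon+\sqrt T\varepsilon_{\rm sc}$ from $\widetilde O(L)$ evaluations (Corollary 3).
- We deduce Rényi guarantees of every finite order for the same algorithm (Theorem 5).

**Theorem 1 (Informal).** *Given an $L$-Lipschitz score estimate $s$ and $\eta\in(0,1]$, Algorithm 2 evaluates $s$ at $\widetilde O(L/\eta^3)$ points. Its output law $\widehat q$ satisfies*
$$
\mathsf{KL}(q\,\|\,\widehat q)\le \mathsf{KL}(q_T\,\|\,\gamma^d)+(1+\eta)\,\mathcal L_s(q)+\varepsilon^2
$$
*simultaneously for every distribution $q$ with a finite second moment. Here $\widetilde O$ hides a polynomial in $T$ and $\ln(Ld/(\eta\varepsilon))$.*

### 1.2 Related works

**Smooth scores.** Under the assumptions of [CCL+23], randomized midpoints reduce the dimension dependence to $d^{5/12}$ [GCC24]. Under a high-probability Lipschitz bound on the true score, [JL24] obtains $\widetilde O(\min\{d,L^{1/3}d^{2/3},Ld^{1/3}\})$ steps at fixed accuracy. Under a similar condition, [CCDR26] obtains $\widetilde O(\sqrt{Ld})$ steps with polylogarithmic dependence on accuracy, as well as bounds in terms of intrinsic dimension or a Frobenius-norm Lipschitz constant. These last two works allow non-Lipschitz estimates, so their hypotheses and ours are incomparable.

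The sampler of [GCS26] costs $\widetilde O((R/\sigma)^2)$ for data of radius $R$ convolved with noise of scale $\sigma$, given sub-exponential score errors. Gaussian and log-concave targets are studied in [Liu26, BKH+26]. For the full class considered in [CCL+23], the published bounds we know of are polynomial in $d$ at fixed $L$.

**Lipschitz estimates.** The work closest to ours in its hypotheses is [ZHH+25]. With time-dependent Lipschitz bounds on the estimate, it uses $\widetilde O(L\sqrt d)$ steps at fixed accuracy. It bounds the KL divergence from an intermediate law that is close to the data in Wasserstein distance.

**No smoothness.** With sufficiently accurate scores, $\widetilde\Theta(\sqrt d)$ queries are necessary and sufficient [XP26, CCC+26, WZ26]. For $L\gg\sqrt d$ these samplers make fewer queries than ours, at the price of the amplification described above.

**Rényi divergence.** Rényi bounds for DDPMs with sub-Gaussian targets appear in [LMY+26]. Exponential moment conditions on the score error were used earlier in [YW22].

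**Techniques.** Several of our ingredients have precedents.

- We take from [CCL+23] the plan of a Wasserstein analysis on windows of length about $1/L$, restarted by adding noise.
- Treating a reverse step as sampling from a Gaussian tilt follows [LST21, HZD+24, CCDR26]. Sampling a denoised point and bridging back appears in [XKV22].
- Harmonic heat baths are classical [FKM65, Zwa73].
- Collocation for sampling comes from [LSV18] and was applied to diffusions in [GCS26]. Randomized quadrature for sampling comes from [SL19]. Random query levels are also used in [WZ26].
- Dimension-free bounds on derivative tensors of Gaussian smoothings are central to the log-concave samplers of [CCLZ26, Ope26]. Those arguments use a potential with a bounded Hessian, which we do not have.

## 2 Preliminaries

### 2.1 Score-based generative modeling

Let $q$ be a distribution on $\mathbb R^d$ with $\mathfrak m_2^2=\mathbb E_q\|\cdot\|^2<\infty$. We write $q_t$ for the law at time $t$ of the Ornstein–Uhlenbeck process
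$$
dx_t=-x_t\,dt+\sqrt2\,dB_t,\qquad x_0\sim q .
$$
All times in this paper are forward times. Fix $T\ge1$. A score estimate is a Borel map $s:(0,T]\times\mathbb R^d\to\mathbb R^d$.

It is convenient to use the noise level $u=e^{2t}-1$, which ranges up to $U=e^{2T}-1$. The process $X_u=e^tx_t$ is $X_0$ plus an independent standard Brownian motion. Set
$$
p_u=q*\mathcal N(0,uI),\qquad b_u=\nabla\ln p_u,\qquad g_u(x)=e^{-t}s_t(e^{-t}x),\qquad E_u=\|g_u-b_u\|_{L^2(p_u)} .
$$
A change of variables gives
$$
\mathcal L_s(q)=\frac12\int_0^UE_u^2\,du. \tag{2}
$$

### 2.2 Heat bath dynamics (predictor steps)

Let $0<v<u$ and $R=u-v$. Given $X_u=y$, the law of $(X_v-y)/\sqrt R$ is
$$
\mu(dz)\propto e^{f(z)}\,\gamma^d(dz),\qquad f(z)=\ln p_v(y+\sqrt R\,z). \tag{3}
$$
The predictor samples approximately from $\mu$. The force $b=\nabla f$ is unknown, but we can evaluate its estimate
$$
g(z)=\sqrt R\;g_v(y+\sqrt R\,z). \tag{4}
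$$

Let $m$ be odd. For odd $j\in[1,m]$ put $c_j^2=2^{1-m}\binom{m}{(m-j)/2}$, so that $\cos^m\tau=\sum_jc_j^2\cos j\tau$. Let $G=(G_j,G_j')_j$ consist of independent standard Gaussian vectors in $\mathbb R^d$, and define
$$
\xi_\tau=\sum_jc_j\,(G_j\cos j\tau+G_j'\sin j\tau). \tag{5}
$$
This is a stationary, $2\pi$-periodic Gaussian process with covariance $\cos^m(\tau)\,I$. For a periodic curve $\phi$, set
$$
(\mathcal K\phi)_\tau=\int_0^{\pi/2}K(\sigma)\,\phi_{\tau-\sigma}\,d\sigma,\qquad K(\sigma)=-\frac{d}{d\sigma}\cos^m\sigma .
$$
The function $K$ is a probability density on $[0,\pi/2]$. Hence, if $F:\mathbb R^d\to\mathbb R^d$ has Lipschitz constant less than $1$, the equation
$$
Z=\xi+\mathcal K\,F(Z) \tag{6}
$$
has a unique continuous periodic solution $Z^F$, by contraction in the supremum norm. We will show that $Z^g_\tau$ is an approximate sample from $\mu$.

To discretize (6), let $\tau_i=2\pi i/(2n+1)$ for $0\le i\le2n$. Let $\mathcal T\phi$ be the trigonometric polynomial of degree at most $n$ that agrees with $\phi$ at these nodes. The operator $\mathcal K$ multiplies Fourier coefficients by fixed scalars, so both $\mathcal T$ and $\mathcal K$ can be applied by fast Fourier transforms.

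### 2.3 Brownian bridges (corrector steps)

Let $0<h<R$. Given $X_u=y$ and $X_v=y+\sqrt R\,z$, the point $X_{u-h}$ has law
$$
\mathcal N\Bigl(y+\frac h{\sqrt R}\,z,\ \ h\Bigl(1-\frac hR\Bigr)I\Bigr), \tag{7}
$$
whatever the data distribution. The corrector draws from (7), using the predictor's output as $z$.

## 3 Results

### 3.1 Assumptions

**Assumption 1 (Lipschitz score estimate).** There are $L\ge1$ and $\delta\in(0,1]$ such that
$$
\operatorname{Lip}(s_t)\le \frac{L}{1-(1-\delta)e^{-2t}}\qquad\text{for all }t\in(0,T].
$$
Equivalently, $\operatorname{Lip}(g_u)\le L/(u+\delta)$.

For $\delta=1$ this is Assumption 3 of [CCL+23]. We impose it at all times because our query times are random. We make no counterpart of their Assumption 2, on the true score.

**Remark 1.** The parameter $\delta$ accommodates early stopping. Suppose only that $\operatorname{Lip}(s_t)\le L/(1-e^{-2t})$. Then $(s_{t_0+t})_t$ satisfies Assumption 1 with $\delta=1-e^{-2t_0}$, and our results apply to the target $q_{t_0}$ at a cost polylogarithmic in $1/t_0$.

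### 3.2 Algorithms

Given $\eta\in(0,1]$ and $\varepsilon>0$, let $\kappa=c\eta$, where $c\le1/24$ is a sufficiently small absolute constant. Set
$$
\begin{gathered}
k=\Bigl\lceil 2T+\ln\frac{L\,(1+d/\varepsilon^2)}{\kappa^3\delta}\Bigr\rceil,\qquad m=2k^2+1,\qquad n=128\,mk^3,\qquad J=\lceil1/\kappa\rceil,\\
\lambda=\frac{\kappa}{4L},\qquad a=\kappa\lambda,\qquad N=\lceil 3k/a\rceil,\qquad u_i=(1-a)^i\,U .
\end{gathered} \tag{8}
$$
All random draws below use fresh randomness.

**Algorithm 1: Predictor$(g)$.**

1. Draw $\xi$ as in (5) and set $\Phi^0=0$.
2. For $j=0,\dots,k-1$, set $Y^j=\xi+\mathcal K\Phi^j$ and $\Phi^{j+1}=\mathcal T\,g(Y^j)$.
3. Set $\Phi=\Phi^k$ and $Y=\xi+\mathcal K\Phi$.
4. Draw $\vartheta$ uniformly from $[0,2\pi]$, and draw $\sigma_1,\dots,\sigma_J$ with density $K$. Return
$$
\widehat z=Y_\vartheta+\frac1J\sum_{i=1}^J\bigl(g(Y_{\vartheta-\sigma_i})-\Phi_{\vartheta-\sigma_i}\bigr).
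$$

**Algorithm 2: Heat bath predictor with bridge corrector.**

1. Draw $y\sim\mathcal N(0,e^{2T}I)$.
2. For $i=0,\dots,N-1$, with $u=u_i$ and $h=au$:
   - Draw $w$ uniformly from $[u-h,u]$. Set $v=(1-\lambda)w$ and $R=u-v$.
   - **Predictor:** run Algorithm 1 on the map (4) to obtain $\widehat z$.
   - **Corrector:** replace $y$ by a draw from (7) with $z=\widehat z$.
3. Draw $w$ uniformly from $(0,u_N]$ and set $v=(1-\lambda)w$. Return a draw from $\mathcal N(y+u_N\,g_v(y),\,u_NI)$.

### 3.3 Convergence guarantees

Let $\widehat q$ denote the output law of Algorithm 2.

**Theorem 2 (KL guarantee).** *Suppose that Assumption 1 holds. For every distribution $q$ with a finite second moment,*
$$
\mathsf{KL}(q\,\|\,\widehat q)\le\mathsf{KL}(q_T\,\|\,\gamma^d)+(1+\eta)\,\mathcal L_s(q)+\varepsilon^2 . \tag{9}
$$
*On every run, the number of score evaluations is*
$$
O\Bigl(\frac{L\Lambda^7}{\eta^2}+\frac{L\Lambda}{\eta^3}\Bigr),\qquad\text{where}\quad \Lambda=T+\ln\frac{L\,(1+d/\varepsilon^2)}{\eta\delta}.
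$$
*They can be made in $O(L\Lambda^2/\eta^2)$ parallel rounds.*

The next statement is the direct comparison with [CCL+23, Theorem 3].

**Corollary 3.** *Let $\varepsilon\in(0,1]$, $\eta=1$ and $T=\max\{1,\frac12\ln\frac{d+\mathfrak m_2^2}{\varepsilon^2}\}$. Suppose that for all $t\in(0,T]$ the estimate $s_t$ is $L$-Lipschitz and $\mathbb E_{q_t}\|s_t-\nabla\ln q_t\|^2\le\varepsilon_{\rm sc}^2$. Then*
$$
\mathsf{KL}(q\,\|\,\widehat q)\le\tfrac32\varepsilon^2+2T\varepsilon_{\rm sc}^2,\qquad \mathsf{TV}(q,\widehat q)\le\varepsilon+\sqrt T\,\varepsilon_{\rm sc},
$$
*and the algorithm makes $O\bigl(L\ln^7\frac{2L(d+\mathfrak m_2^2)}{\varepsilon}\bigr)$ evaluations.*

**Remark 2.** The dimension enters the cost in Theorem 2 only through $d/\varepsilon^2$. Suppose that $\mathfrak m_2^2\le d$, and take $\varepsilon^2=\bar\varepsilon d$ and $T=\max\{1,\frac12\ln(1/\bar\varepsilon)\}$. Then
$$
\frac{\mathsf{KL}(q\,\|\,\widehat q)}d\le(1+\eta)\,\frac{\mathcal L_s(q)}d+2\bar\varepsilon,
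$$
with a number of evaluations independent of $d$. This covers losses proportional to the dimension, for which total variation bounds say nothing.

The coefficient of the loss cannot go below $1$ with any number of queries, unless the additive term grows linearly in $d$.

**Proposition 4 (Optimality of the constant).** *Let $s_t(x)=-x$ and $\eta\in(0,1]$. Suppose that a probability measure $\widehat q$ satisfies (9), with $1-\eta$ in place of $1+\eta$, for every $q=\mathcal N(x_0,I)$, $x_0\in\mathbb R^d$. Then $\varepsilon^2\ge\eta^2d/6$.*

Since (9) places no smoothness condition on $q$, we may apply it to arbitrary reweightings of the data. This controls the Rényi divergence
$$
\mathsf R_\alpha(q\,\|\,\widehat q)=\frac1{\alpha-1}\ln\mathbb E_q\Bigl[\Bigl(\frac{dq}{d\widehat q}\Bigr)^{\alpha-1}\Bigr].
$$

**Theorem 5 (Rényi guarantee).** *Suppose that Assumption 1 holds and that $q$ has a finite second moment. Let $\alpha>1$ and $\eta=1/(6\alpha)$. Assume that*
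$$
\mathbb E_{q_t}\exp\bigl(\|s_t-\nabla\ln q_t\|^2/\varepsilon_{\rm sc}^2\bigr)\le e\quad\text{for all }t\in(0,T],\qquad 18\,\alpha^2T\varepsilon_{\rm sc}^2\le1 .
$$
*Then*
$$
\mathsf R_\alpha(q\,\|\,\widehat q)\le\mathsf R_{2\alpha}(q_T\,\|\,\gamma^d)+9\alpha T\varepsilon_{\rm sc}^2+\varepsilon^2 .
$$
*If also $\mathbb E_q\exp(\|\cdot\|^2/\mathfrak m^2)\le e$ and $e^{2T}\ge2\alpha^2\mathfrak m^2$, the first term is at most $e^{-2T}(d+\alpha\mathfrak m^2)$.*

For sub-Gaussian data the cost is therefore $\widetilde O(L\alpha^3)$. By Hölder's inequality, $\widehat q(A)\ge e^{-\mathsf R_\alpha(q\|\widehat q)}\,q(A)^{\alpha/(\alpha-1)}$ for every event $A$, including events of exponentially small probability.

## 4 Proof overview

By the chain rule for KL divergence, it suffices to compare one round of the algorithm with the true reverse transition, starting from $y\sim p_u$.

**Why smoothness arguments do not apply.** High-order solvers are usually analyzed by differentiating the true score along the exact trajectory. We have no useful bound on these derivatives. We also cannot discard a bad event on which the score is irregular: when the loss is large, that event may have probability close to one.

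**Overshooting gives the sharp constant.** Suppose that the predictor samples $X_v$ with Wasserstein error about $RE_v$. The bridge scales this error by $h/R$ and adds noise of variance $h(1-h/R)$. The resulting KL cost is about
$$
\frac{hE_v^2}{2\,(1-h/R)} .
$$
For $h\ll R$ this matches the integrand of (2). So the task is to prove a Wasserstein bound whose leading constant is close to $1$.

**The heat bath.** With the true force, (6) describes a Hamiltonian system that preserves $\mu$, up to a transient term. Both $\mathcal K$ and the noise are determined by the same covariance function, which is the fluctuation–dissipation relation. Since $\mathcal K$ is an average, an error of size $\beta$ in the force moves the solution by about $\beta/(1-\kappa)$. This argument uses only the Lipschitz constant of the estimate.

**Regularity in time from regularity in the noise.** A time shift of $Z^F$ is a rotation of the Gaussian vector $G$. If $F(Z^F_0)$ is close to a low-degree polynomial in $G$, then $F(Z^F_\tau)$ is close to a low-degree trigonometric polynomial in $\tau$. We prove such an approximation whenever $F$ is a Gaussian smoothing of a map with a small Lipschitz constant. No gradient structure is needed.

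**Score regularization.** Neither $g$ nor $b$ need be such a smoothing. We construct one that is close to both, for use in the analysis only. The score $b_v(x)$ is a posterior average of the score at a slightly lower level. We approximate that average by running a Langevin diffusion with the estimated score. The point $x$ enters this diffusion only as a constant drift added to the Brownian motion, so the result is a Gaussian smoothing as a function of $x$.

It follows that the high-frequency part of $g(Z^g)$ is at most a constant times the score errors at the two levels, plus an exponentially small term. Interpolation alone would lose this constant. The random quadrature in the last line of Algorithm 1 reduces its effect to $O(\eta)$.

## 5 Conclusion

A Lipschitz score estimate can be turned into a sampler that nearly matches the KL guarantee of the exact reverse SDE, for arbitrary data, at a cost polylogarithmic in the dimension. Several questions remain.

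- We have not optimized the exponent $7$ or the constants, which are too large for practical use. What is the right power of the logarithm?
- Is polynomial dependence on $1/\eta$ necessary?
- If the true score is Lipschitz and the estimate is arbitrary, can (9) still be attained at polylogarithmic cost?

## A Notation and overview

The symbols $C$ and $\lesssim$ refer to absolute constants that do not depend on $c$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ of a tensor is the Euclidean norm of its entries. Throughout, $\omega\sim\gamma^d$.

**Scores.** Differentiating the Gaussian convolution gives, for $0<v<u$,
$$
b_u(x)=\mathbb E[b_v(X_v)\mid X_u=x]=\frac{\mathbb E[X_v-x\mid X_u=x]}{u-v}. \tag{10}
$$
The last expression is also valid for $v=0$. By Jensen's inequality, $\mathcal I_u=\mathbb E\|b_u(X_u)\|^2$ is nonincreasing and at most $d/u$.

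The posterior weight $e^{-\|X_0-x\|^2/2u}$ decreases with $\|X_0-x\|$, so Chebyshev's association inequality gives $\|b_u(x)\|\le\mathbb E\|X_0-x\|/u$. Thus $b_u$ is smooth and grows at most linearly.

**Hermite expansions.** Let $\psi$ be a function of a standard Gaussian vector, with square-integrable weak derivatives up to order $j$. If $\psi_{[l]}$ is its Hermite component of degree $l$, then
$$
\mathbb E\|\nabla^j\psi\|_{\rm HS}^2=\sum_{l\ge j}l(l-1)\cdots(l-j+1)\,\|\psi_{[l]}\|_2^2 . \tag{11}
$$
Moreover, $\|\psi_{[l]}\|_2^2=\|\nabla^l\bar\psi(0)\|_{\rm HS}^2/l!$, where $\bar\psi$ is the convolution of $\psi$ with the standard Gaussian.

**Parameters of a round.** Fix a round of Algorithm 2 and a value of $w$. Define $v'=(1-\lambda)v$ and $r=v-v'$. From (8) we have $v'\ge u/2$ and $\lambda u\le R\le2\lambda u$. Therefore
$$
\frac hR\le\kappa,\qquad \frac R4\le r\le R\le v,\qquad R\operatorname{Lip}(g_v)\le\kappa,\qquad R\operatorname{Lip}(g_{v'})\le\kappa,\qquad e^{-k}\le\kappa . \tag{12}
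$$
In particular, the map $g$ in (4) is $\kappa$-Lipschitz.

We call a map $F:\mathbb R^d\to\mathbb R^d$ **smoothed** if
$$
F(z)=\mathbb E\,F_0(z+\sqrt\theta\,\omega)
$$
for some $\frac1{12}$-Lipschitz map $F_0$ and some $\theta\in[\frac1{4k},1]$. Such a map is itself $\frac1{12}$-Lipschitz.

Appendix B constructs a smoothed approximation of the score. Appendix C bounds the Wasserstein error of the predictor. Appendix D converts it to KL divergence, and Appendix E proves the results of §3.3.

## B Score regularization

**Lemma 1 (Smoothed approximation).** *Fix a round and a value of $w$. For each $y$, let $\mu$ and $b=\nabla f$ be given by (3). There is a smoothed map $\widetilde g$, depending measurably on $y$, such that*
$$
\mathbb E_{y\sim p_u}\|\widetilde g-b\|_\mu^2\lesssim R\,E_{v'}^2+d\,e^{-2k}.
$$

**Proof.** For $x\in\mathbb R^d$, consider the diffusion
$$
d\widehat W_\tau=\bigl(x-\widehat W_\tau+r\,g_{v'}(\widehat W_\tau)\bigr)\,d\tau+\sqrt{2r}\,dB_\tau,\qquad \widehat W_0=y .
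$$
Define
$$
\widetilde b_y(x)=\mathbb E\,g_{v'}(\widehat W_{2k}),\qquad \widetilde g(z)=\sqrt R\;\widetilde b_y(y+\sqrt R\,z).
$$
The function $\widetilde b_y(x)$ is continuous in $(x,y)$.

*The map $\widetilde g$ is smoothed.* Write $B_\tau=\frac{\tau}{2k}B_{2k}+B^\circ_\tau$, where the bridge $B^\circ$ is independent of $B_{2k}$. For $x'\in\mathbb R^d$, let $V^{x'}$ solve
$$
V_\tau=y+\int_0^\tau\bigl(x'-V_\sigma+r\,g_{v'}(V_\sigma)\bigr)\,d\sigma+\sqrt{2r}\,B^\circ_\tau .
$$
Then $\widehat W=V^{x'}$ for $x'=x+\frac{\sqrt{2r}}{2k}B_{2k}$, which has law $\mathcal N(x,\frac rkI)$. Consequently
$$
\widetilde b_y(x)=\mathbb E\,H\bigl(x+\sqrt{r/k}\;\omega\bigr),\qquad\text{where}\quad H(x')=\mathbb E\,g_{v'}(V^{x'}_{2k}).
$$
Since $r\operatorname{Lip}(g_{v'})\le\kappa$, we have almost everywhere
$$
\frac d{d\tau}\|V^{x'}_\tau-V^{x''}_\tau\|\le\|x'-x''\|-(1-\kappa)\,\|V^{x'}_\tau-V^{x''}_\tau\| .
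$$
Thus $\|V_\tau^{x'}-V_\tau^{x''}\|\le2\|x'-x''\|$, and $H$ is $(2\kappa/R)$-Lipschitz. After rescaling, $\widetilde g$ is the Gaussian smoothing of a $2\kappa$-Lipschitz map with variance $\theta=r/(kR)$. By (12) and $\kappa\le1/24$, it is smoothed.

*The map $\widetilde g$ is accurate.* Let $\nu_x\propto p_{v'}\,e^{-\|\cdot-x\|^2/2r}$ be the law of $X_{v'}$ given $X_v=x$. Using the same Brownian motion, run
$$
dW_\tau=\bigl(x-W_\tau+r\,b_{v'}(W_\tau)\bigr)\,d\tau+\sqrt{2r}\,dB_\tau,\qquad W_0\sim\nu_x .
$$
The drift is $r\nabla\ln\nu_x$, which is smooth with linear growth. This Langevin diffusion therefore exists for all time and is stationary.

Let $\mathsf e=\|g_{v'}-b_{v'}\|$ denote the pointwise error. Almost everywhere,
$$
\frac d{d\tau}\|W_\tau-\widehat W_\tau\|\le-(1-\kappa)\,\|W_\tau-\widehat W_\tau\|+r\,\mathsf e(W_\tau).
$$
Integrating and using $1-\kappa\ge\frac12$,
$$
\mathbb E\|W_{2k}-\widehat W_{2k}\|\le e^{-k}\,\mathbb E_{\nu_x}\|\cdot-y\|+2r\,\mathbb E_{\nu_x}\mathsf e .
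$$
By (10), $b_v(x)=\mathbb E\,b_{v'}(W_{2k})$. Since $\operatorname{Lip}(g_{v'})\le\kappa/R$,
$$
\|\widetilde b_y(x)-b_v(x)\|\le(1+2\kappa)\,\mathbb E_{\nu_x}\mathsf e+\frac{\kappa e^{-k}}R\,\mathbb E_{\nu_x}\|\cdot-y\| .
$$
Now take $(x,y)=(X_v,X_u)$. By the Markov property, $\nu_{X_v}$ is the law of $X_{v'}$ given $(X_v,X_u)$. Square the last display, multiply by $R$, and take expectations. The claim follows from Jensen's inequality and $\mathbb E\|X_{v'}-X_u\|^2=(R+r)d\le2Rd$. ∎

## C Predictor step

In this appendix $y$ and $w$ are fixed. We use only that $\mu\propto e^f\gamma^d$, that $f$ is smooth and bounded above, and that
$$
S^2=d+\mathbb E_\mu\|\cdot\|^2+\|b\|_\mu^2
$$
is finite. These properties hold for (3).

Regard $G$ as a standard Gaussian vector in $\mathbb R^D$, with $D=(m+1)d$. Define linear maps $A:\mathbb R^D\to\mathbb R^D$ and $P:\mathbb R^D\to\mathbb R^d$ by
$$
AG=(jG_j',\,-jG_j)_j,\qquad PG=\sum_jc_jG_j .
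$$
Then $A$ is antisymmetric, and
$$
\xi_\tau=Pe^{\tau A}G,\qquad Pe^{\tau A}P^\top=\cos^m(\tau)\,I . \tag{13}
$$
In particular $PP^\top=I$.

Call a process $\phi$ *equivariant* if $\phi_\tau(G)=\phi_0(e^{\tau A}G)$. Since $e^{\tau A}$ is orthogonal, the law of $\phi_\tau$ then does not depend on $\tau$. By uniqueness in (6), $Z^F$ is equivariant. It is square-integrable because
$$
\sup_\tau\|Z^F_\tau\|\le\frac{\|G\|+\|F(0)\|}{1-\operatorname{Lip}(F)} .
$$

### C.1 Equilibrium of the heat bath

**Lemma 2.** *There is a coupling of $G\sim\gamma^D$ and $z\sim\mu$ with the following property. For every $\ell$-Lipschitz map $F$ with $\ell\le\frac1{12}$, writing $\beta_F=\|F-b\|_\mu$,*
$$
\|z-Z^F_0\|_2\le\frac{\beta_F}{1-\ell}+Ce^{-k}(S+\beta_F),\qquad \|F(Z_0^F)\|_2\lesssim S+\beta_F .
$$

**Proof.** On $\mathbb R^D$, consider $\mathcal H(\zeta)=\frac12\|\zeta\|^2-f(P\zeta)$ and the ODE
$$
\dot\zeta=A\nabla\mathcal H(\zeta)=A\zeta-AP^\top b(P\zeta).
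$$
Since $A$ is antisymmetric, the vector field is divergence-free and conserves $\mathcal H$. The sublevel sets of $\mathcal H$ are compact because $f$ is bounded above. Hence the flow exists for all time and preserves the probability density proportional to $e^{-\mathcal H}$.

Take $z_0\sim\mu$ independent of $G$, and set $\zeta_0=G+P^\top(z_0-PG)$. This vector has density proportional to $e^{-\mathcal H}$. Therefore $z_\tau=P\zeta_\tau$ has law $\mu$ for every $\tau$. By Duhamel's formula and (13), for $0\le\tau\le\pi/2$,
$$
z_\tau=\xi_\tau+\cos^m(\tau)\,(z_0-\xi_0)+\int_0^\tau K(\sigma)\,b(z_{\tau-\sigma})\,d\sigma . \tag{14}
$$

Write $Z=Z^F$. By (6) and equivariance, $\|Z_0-\xi_0\|_2\le\|F(Z_0)\|_2$. Thus
$$
\|F(Z_0)\|_2\le\|F(z_0)\|_2+\ell\,\|z_0-\xi_0\|_2+\ell\,\|F(Z_0)\|_2 .
$$
This proves the second claim. It also shows that $S'=\|z_0-\xi_0\|_2+\|F(Z_0)\|_2\lesssim S+\beta_F$.

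Subtract (6) from (14), and use $\int_\tau^{\pi/2}K=\cos^m\tau$. The bounded function $\Delta(\tau)=\|z_\tau-Z_\tau\|_2$ satisfies
$$
\Delta(\tau)\le S'\cos^m\tau+\beta_F+\ell\int_0^\tau K(\sigma)\,\Delta(\tau-\sigma)\,d\sigma . \tag{15}
$$
On $[0,\pi/2]$ we have $\cos^m\tau\le e^{-m\tau^2/2}\le e^{1/2-\sqrt m\,\tau}$. Integration by parts gives
$$
\int_0^{\pi/2}K(\sigma)\,e^{\sqrt m\,\sigma}\,d\sigma\le1+\int_{\mathbb R}e^{x-x^2/2}\,dx=1+\sqrt{2\pi e}<6 .
$$
Let
$$
Q=\sup_{0\le\tau\le\pi/2}e^{\sqrt m\,\tau}\Bigl(\Delta(\tau)-\frac{\beta_F}{1-\ell}\Bigr)_+ .
$$
Then (15) implies $Q\le\sqrt e\,S'+6\ell Q$, so $Q\le4S'$. Since $\sqrt m\ge k$, we obtain
$$
\Delta(\pi/2)\le\frac{\beta_F}{1-\ell}+4S'e^{-k}.
$$
By equivariance, the pair $(e^{\pi A/2}G,\,z_{\pi/2})$ is the required coupling. Its construction does not involve $F$. ∎

### C.2 High frequencies

Let $\Pi$ be the orthogonal projection of periodic curves onto trigonometric polynomials of degree at most $n$. It commutes with time shifts and with $\mathcal K$. For a random periodic curve, define
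$$
\|\phi\|_\circ^2=\frac1{2\pi}\int_0^{2\pi}\|\phi_\tau\|_2^2\,d\tau .
$$
The operators $\mathcal K$, $\Pi$ and $1-\Pi$ have norm at most $1$ for $\|\cdot\|_\circ$. If $\phi$ is equivariant, then $\|\phi\|_\circ=\|\phi_\tau\|_2$ for every $\tau$.

**Lemma 3.** *If $F$ is smoothed, then $\|(1-\Pi)\,F(Z^F)\|_\circ\le\sqrt d\,e^{-k}$.*

**Proof.** For a smooth map $\Psi$ from a Euclidean space to $\mathbb R^d$, define
$$
[\Psi]_j=\frac1{j!}\,\sup_x\,\sup_{\|\mathbf e\|=1}\|\nabla^j\langle \mathbf e,\Psi\rangle(x)\|_{\rm HS},\qquad \mathsf M_\rho(\Psi)=\sum_{j\ge1}[\Psi]_j\,\rho^j .
$$

*Step 1: composition.* We claim that
$$
\mathsf M_\rho(F\circ\Psi)\le\sum_{i\ge1}[F]_i\,\mathsf M_\rho(\Psi)^i. \tag{16}
$$
Fix $x$ and a unit vector $\mathbf e$. Let $T_i=\nabla^i\langle\mathbf e,F\rangle(\Psi(x))/i!$, so that $\|T_i\|_{\rm HS}\le[F]_i$. Let $A_l$ be the linear map $\mathbf e'\mapsto\nabla^l\langle\mathbf e',\Psi\rangle(x)/l!$. Its operator norm, from the Euclidean norm to the Hilbert–Schmidt norm, is at most $[\Psi]_l$.

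Composing Taylor polynomials shows that $\nabla^j\langle\mathbf e,F\circ\Psi\rangle(x)/j!$ is the symmetrization of
$$
\sum_{i=1}^j\ \sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}(A_{j_1}\otimes\dots\otimes A_{j_i})\,T_i .
$$
Symmetrization does not increase the Hilbert–Schmidt norm, and operator norms multiply under Hilbert tensor products. Each summand therefore contributes at most $[F]_i[\Psi]_{j_1}\cdots[\Psi]_{j_i}$. Multiplying by $\rho^j$ and summing proves (16).

*Step 2: derivatives of $F$.* Fix $z$ and a unit vector $\mathbf e$. The function $\psi(\omega)=\langle\mathbf e,F_0(z+\sqrt\theta\,\omega)\rangle$ is $(\sqrt\theta/12)$-Lipschitz, and
$$
\|\psi_{[i]}\|_2^2=\frac{\theta^i}{i!}\,\|\nabla^i\langle\mathbf e,F\rangle(z)\|_{\rm HS}^2 .
$$
By (11) with $j=1$, we have $i\,\|\psi_{[i]}\|_2^2\le\theta/144$. Hence, by Cauchy–Schwarz,
$$
\sum_{i\ge1}[F]_i\,\theta^{i/2}\le\frac{\sqrt\theta}{12}\sum_{i\ge1}\frac1{i\sqrt{(i-1)!}}\le\frac{\sqrt\theta}{12}\sqrt{\frac{\pi^2e}6}\le\frac{\sqrt\theta}2 . \tag{17}
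$$

*Step 3: the Picard iterates.* Let $\rho=\sqrt\theta/2$. Define $Z^{(0)}=\xi$ and $Z^{(i+1)}=\xi+\mathcal KF(Z^{(i)})$, viewed as functions of $G$. By (13), $\mathsf M_\rho(\xi_\tau)=\rho$.

Suppose that $\mathsf M_\rho(Z^{(i)}_\tau)\le2\rho$ for all $\tau$. Then (16) and (17) give $\mathsf M_\rho(F(Z^{(i)}_\tau))\le\rho$. This bounds the derivatives of each order uniformly in $\tau$, so we may differentiate under the average $\mathcal K$. It follows that $\mathsf M_\rho(Z^{(i+1)}_\tau)\le2\rho$.

By induction, $\psi^{(i)}=F(Z_0^{(i)})$ satisfies $\mathsf M_\rho(\psi^{(i)})\le\rho\le1$ for every $i$. Summing over its $d$ coordinates and using $\rho^{-2}\le16k$, we get
$$
\|\nabla^k\psi^{(i)}\|_{\rm HS}^2\le d\,(k!)^2\rho^{-2k}\le d\,(16k^3)^k .
$$

*Step 4: from Hermite degree to frequency.* Let $p=128k^3$. For $l>p$ we have $l(l-1)\cdots(l-k+1)\ge(127k^3)^k$. By (11),
$$
\sum_{l>p}\|\psi^{(i)}_{[l]}\|_2^2\le d\,(16/127)^k\le d\,e^{-2k}.
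$$
By contraction, $\psi^{(i)}\to F(Z_0^F)$ in $L^2$, so the limit obeys the same bound. There is thus a polynomial map $\mathsf p$ of degree at most $p$ with $\|F(Z_0^F)-\mathsf p(G)\|_2\le\sqrt d\,e^{-k}$.

The entries of $e^{\tau A}$ are trigonometric polynomials of degree at most $m$. So $\tau\mapsto\mathsf p(e^{\tau A}G)$ has degree at most $mp=n$. By equivariance, it lies within $\sqrt d\,e^{-k}$ of $F(Z^F)$ in $\|\cdot\|_\circ$. The projection $\Pi F(Z^F)$ is at least as close. ∎

### C.3 Discretization

**Lemma 4 (Predictor error).** *Let $g$ be $\kappa$-Lipschitz, and let $\widehat\mu$ be the output law of Algorithm 1. For every smoothed map $\widetilde g$,*
$$
W_2^2(\mu,\widehat\mu)\le(1+C\kappa)\,\|g-b\|_\mu^2+C\kappa\,\|\widetilde g-b\|_\mu^2+C\kappa^{-1}e^{-2k}S^2 .
$$

**Proof.** Write $\beta=\|g-b\|_\mu$ and $\widetilde\beta=\|\widetilde g-b\|_\mu$. Set $Z=Z^g$, $\phi=g(Z)$, and
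$$
\Gamma=\beta+\widetilde\beta+e^{-k}S .
$$

*Step 1: $\phi$ has small high frequencies.* Use the coupling of Lemma 2, which is the same for $F=g$ and $F=\widetilde g$. In both cases,
$$
\|F(Z_0^F)-b(z)\|_2\le\beta_F+\tfrac1{12}\|z-Z_0^F\|_2\lesssim\Gamma .
$$
By the triangle inequality and equivariance, $\|\phi-\widetilde g(Z^{\widetilde g})\|_\circ\lesssim\Gamma$. Lemma 3 then gives
$$
\beta_{\rm hf}:=\|\phi-\Pi\phi\|_\circ\lesssim\Gamma .
$$

*Step 2: the iteration.* Define the norm at the nodes by
$$
\|\chi\|_\bullet^2=\frac1{2n+1}\sum_{i=0}^{2n}\|\chi_{\tau_i}\|_2^2 .
$$
It agrees with $\|\chi\|_\circ$ when $\chi$ is equivariant. By the discrete Parseval identity, it also agrees with $\|\chi\|_\circ$ when $\chi$ is a trigonometric polynomial of degree at most $n$.

Let $\Delta_j=\|\Phi^j-\Pi\phi\|_\circ$. Since $\Pi\xi=\xi$, we have $\Pi Z=\xi+\mathcal K\Pi\phi$. The curve $Y^j-\Pi Z$ has degree at most $n$, and $Z-\Pi Z$ is equivariant. Hence
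$$
\|Y^j-\Pi Z\|_\bullet\le\Delta_j,\qquad\|Z-\Pi Z\|_\bullet\le\beta_{\rm hf}.
$$
It follows that
$$
\Delta_{j+1}=\|g(Y^j)-\Pi\phi\|_\bullet\le\kappa\,\|Y^j-Z\|_\bullet+\|\phi-\Pi\phi\|_\bullet\le\kappa\Delta_j+(1+\kappa)\,\beta_{\rm hf}.
$$
Lemma 2 gives $\Delta_0\le\|\phi\|_\circ\lesssim S+\beta$. As $\kappa^k\le e^{-k}$, we conclude that $\Delta_k\lesssim\Gamma$. Using $Y-Z=\mathcal K(\Phi-\phi)$, we obtain
$$
\|Y-Z\|_\circ\le\|\Phi-\phi\|_\circ\lesssim\Gamma,\qquad\|g(Y)-\Phi\|_\circ\lesssim\Gamma . \tag{18}
$$

*Step 3: the random quadrature.* Let $(G^*,z)$ be the coupling of Lemma 2. Draw $\vartheta$ and the $\sigma_i$ independently of it, and run the algorithm with $G=e^{-\vartheta A}G^*$. This $G$ is standard Gaussian and independent of $(\vartheta,\sigma_1,\dots,\sigma_J)$, so $\widehat z\sim\widehat\mu$. Moreover $Z_\vartheta(G)=Z_0(G^*)$. By Lemma 2 and $e^{-k}\le\kappa$,
$$
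\|z-Z_\vartheta\|_2\le(1+C\kappa)\,\beta+Ce^{-k}S .
$$

The conditional mean of $\widehat z$ given $(G,\vartheta,z)$ is
$$
\bar z=Y_\vartheta+\bigl(\mathcal K(g(Y)-\Phi)\bigr)_\vartheta=\xi_\vartheta+\bigl(\mathcal Kg(Y)\bigr)_\vartheta .
$$
Since $\vartheta$ is uniform and independent of $G$, (18) gives
$$
\|\bar z-Z_\vartheta\|_2=\|\mathcal K(g(Y)-g(Z))\|_\circ\lesssim\kappa\Gamma .
$$
The $J$ summands in $\widehat z$ are conditionally independent. Each $\vartheta-\sigma_i$ is uniform modulo $2\pi$ and independent of $G$. Hence
$$
\mathbb E\|\widehat z-\bar z\|^2\le\frac1J\,\|g(Y)-\Phi\|_\circ^2\lesssim\kappa\Gamma^2 .
$$
The bias–variance decomposition now yields
$$
\mathbb E\|\widehat z-z\|^2=\mathbb E\|\bar z-z\|^2+\mathbb E\|\widehat z-\bar z\|^2\le\bigl((1+C\kappa)\beta+C\kappa\widetilde\beta+Ce^{-k}S\bigr)^2+C\kappa\Gamma^2 .
$$
To finish, apply $(x+x')^2\le(1+\kappa)x^2+(1+\kappa^{-1})x'^2$ with $x=(1+C\kappa)\beta$. ∎

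## D Corrector step

**Lemma 5 (One round).** *Fix a round starting at level $u$. Let $\mathsf P_y$ be the law of $X_{u-h}$ given $X_u=y$, and let $\widehat{\mathsf P}_y$ be the transition of Algorithm 2. Then*
$$
\mathbb E_{y\sim p_u}\mathsf{KL}(\mathsf P_y\,\|\,\widehat{\mathsf P}_y)\le\frac12\int_{u-h}^u\Bigl((1+C\kappa)\,E^2_{(1-\lambda)w}+C\kappa\,E^2_{(1-\lambda)^2w}\Bigr)\,dw+Cd\,e^{-2k}.
$$

**Proof.** Fix $w$, and let $\widehat{\mathsf P}_{y,w}$ be the transition given $w$. The laws $\mathsf P_y$ and $\widehat{\mathsf P}_{y,w}$ are mixtures of the Gaussians (7), over $z\sim\mu$ and $z\sim\widehat\mu$ respectively. Joint convexity of KL divergence, applied to an optimal coupling, gives
$$
\mathsf{KL}(\mathsf P_y\,\|\,\widehat{\mathsf P}_{y,w})\le\frac{h^2/R}{2h\,(1-h/R)}\,W_2^2(\mu,\widehat\mu)\le\frac{h}{2R\,(1-\kappa)}\,W_2^2(\mu,\widehat\mu).
$$
Apply Lemma 4 with the map $\widetilde g$ of Lemma 1, and average over $y\sim p_u$. We have
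$$
\mathbb E_y\|g-b\|_\mu^2=RE_v^2,\qquad \mathbb E_yS^2=d+\frac{\mathbb E\|X_v-X_u\|^2}R+R\,\mathcal I_v\le3d .
$$
Using $h/R\le\kappa$, we obtain
$$
\mathbb E_y\,\mathsf{KL}(\mathsf P_y\,\|\,\widehat{\mathsf P}_{y,w})\le\frac h2\bigl((1+C\kappa)E_v^2+C\kappa E_{v'}^2\bigr)+Cd\,e^{-2k}.
$$
Averaging over $w$ and using convexity again proves the lemma. ∎

The final step of Algorithm 2 reaches noise level zero, so there is no early stopping error.

**Lemma 6 (Final step).** *Let $u=u_N$. Let $\mathsf P_y$ be the law of $X_0$ given $X_u=y$, and let $\widehat{\mathsf P}_y$ be the transition in line 3 of Algorithm 2. Then*
$$
\mathbb E_{y\sim p_u}\mathsf{KL}(\mathsf P_y\,\|\,\widehat{\mathsf P}_y)\le\frac{1+\kappa}2\int_0^uE^2_{(1-\lambda)w}\,dw+d\,e^{-2k}.
$$

**Proof.** Fix a vector field $F\in L^2(p_u)$. Let $0<\epsilon<u$ and $h=u-\epsilon$. By Bayes' rule, the log density ratio at $x$ between the law of $X_\epsilon$ given $X_u=y$ and $\mathcal N(y+hF(y),hI)$ is
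$$
\ln p_\epsilon(x)-\ln p_u(y)-\langle F(y),x-y\rangle+\frac h2\,\|F(y)\|^2 .
$$
De Bruijn's identity states that $\mathbb E\ln p_\epsilon(X_\epsilon)-\mathbb E\ln p_u(X_u)=\frac12\int_\epsilon^u\mathcal I_w\,dw$. Together with (10), it shows that the expected log ratio is
$$
\frac12\int_\epsilon^u(\mathcal I_w-\mathcal I_u)\,dw+\frac h2\,\|F-b_u\|_{L^2(p_u)}^2 .
$$
This is the KL divergence between two joint laws of $(y,x)$, both of which converge weakly as $\epsilon\to0$. By lower semicontinuity,
$$
\mathbb E_y\,\mathsf{KL}\bigl(\mathsf P_y\,\|\,\mathcal N(y+uF(y),uI)\bigr)\le\frac12\int_0^u(\mathcal I_w-\mathcal I_u)\,dw+\frac u2\,\|F-b_u\|^2_{L^2(p_u)} .
$$
Take $F=g_v$ and average over the random level $v$. With $v=(1-\lambda)w$, convexity and $\mathcal I_w\le\mathcal I_v$ give
$$
\begin{aligned}
\mathbb E_y\,\mathsf{KL}(\mathsf P_y\,\|\,\widehat{\mathsf P}_y)
&\le\frac12\int_0^u\bigl(\mathcal I_v-\mathcal I_u+\|g_v-b_u\|_{L^2(p_u)}^2\bigr)\,dw\\
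&=\frac12\int_0^u\mathbb E\|b_v(X_v)-g_v(X_u)\|^2\,dw .
\end{aligned}
$$
The equality holds because $\mathbb E[b_v(X_v)\mid X_u]=b_u(X_u)$.

Since $g_v$ is $(L/\delta)$-Lipschitz, the last integrand is at most $(1+\kappa)E_v^2+2L^2ud/(\kappa\delta^2)$. By (8), $u\le e^{2T-3k}\le e^{-2k}$ and $e^{-k}\le\kappa\delta/L$. Therefore $L^2u^2d/(\kappa\delta^2)\le d\,e^{-2k}$. ∎

## E End-to-end analysis

**Proof of Theorem 2.** The sequence $(X_{u_0},\dots,X_{u_N},X_0)$ is a Markov chain, as is the sequence of iterates of Algorithm 2. By scaling, the divergence between their initial laws is $\mathsf{KL}(q_T\|\gamma^d)$. The chain rule, data processing, and Lemmas 5 and 6 give
$$
\mathsf{KL}(q\,\|\,\widehat q)\le\mathsf{KL}(q_T\,\|\,\gamma^d)+\frac{1+C\kappa}2\int_0^UE^2_{(1-\lambda)w}\,dw+C\kappa\int_0^UE^2_{(1-\lambda)^2w}\,dw+CNd\,e^{-2k}.
$$
By (2), the two integrals are at most $2\mathcal L_s(q)/(1-\lambda)$ and $2\mathcal L_s(q)/(1-\lambda)^2$. Since $\lambda\le\kappa$, together they contribute at most $(1+C\kappa)\mathcal L_s(q)$.

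For the last term, use $N\lesssim kL/\kappa^2$, $ke^{-k}\le1$ and $e^{-k}\le\kappa^3\varepsilon^2/(Ld)$. It is at most $C\kappa\varepsilon^2$. Choosing $c$ so that $Cc\le1$ proves (9).

Each call to the predictor makes $k(2n+1)+J=O(k^6+1/\eta)$ evaluations, in $k+1$ parallel rounds. There are $N=O(Lk/\eta^2)$ calls and one final evaluation. Since $k=O(\Lambda)$, the complexity bounds follow. ∎

**Proof of Corollary 3.** Let $\epsilon=e^{-2T}\le1/2$. The law $q_T$ is the mixture of $\mathcal N(\sqrt\epsilon\,x,(1-\epsilon)I)$ over $x\sim q$. By convexity,
$$
\mathsf{KL}(q_T\,\|\,\gamma^d)\le\tfrac12\bigl(\epsilon\,\mathfrak m_2^2-d\,\epsilon-d\ln(1-\epsilon)\bigr)\le\tfrac12\,e^{-2T}(\mathfrak m_2^2+d)\le\tfrac12\varepsilon^2 .
$$
Now apply Theorem 2 with $\delta=\eta=1$ and $\mathcal L_s(q)\le T\varepsilon_{\rm sc}^2$, followed by Pinsker's inequality. ∎

**Proof of Proposition 4.** For $q=\mathcal N(x_0,I)$, we have
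$$
\mathsf{KL}(q_T\,\|\,\gamma^d)=\tfrac12e^{-2T}\|x_0\|^2,\qquad\mathcal L_s(q)=\tfrac12(1-e^{-2T})\|x_0\|^2 .
$$
With $\tau=\eta\,(1-e^{-2T})$, the hypothesis reads
$$
\mathsf{KL}\bigl(\mathcal N(x_0,I)\,\|\,\widehat q\bigr)\le\tfrac12(1-\tau)\|x_0\|^2+\varepsilon^2 .
$$
Average over $x_0\sim\mathcal N(0,\tau I)$. The left side is at least the mutual information between $x_0$ and $x_0+\omega$, which is $\frac d2\ln(1+\tau)\ge\frac d2(\tau-\tau^2/2)$. The right side is $\frac d2(\tau-\tau^2)+\varepsilon^2$. Hence $\varepsilon^2\ge d\tau^2/4\ge\eta^2d/6$, using $T\ge1$. ∎

**Proof of Theorem 5.** We use the variational description of Rényi divergence in terms of KL divergence (see [Ana18]), and prove the direction we need. We may assume that $\mathsf R_{2\alpha}(q_T\|\gamma^d)<\infty$.

Let $\nu$ be any probability measure with a bounded density relative to $q$. It has a finite second moment, so (9) applies to it. Let $\nu_t$ be its Ornstein–Uhlenbeck evolution, and put $H_t=\mathsf{KL}(\nu_t\|q_t)\le H_0<\infty$.

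On $[t_0,T]$ with $t_0>0$, the exact reverse SDEs of $\nu$ and $q$ have smooth drifts of linear growth. Girsanov's theorem gives the standard dissipation identity
$$
H_{t_0}-H_T=\int_{t_0}^T\mathbb E_{\nu_t}\|\nabla\ln\nu_t-\nabla\ln q_t\|^2\,dt .
$$
Letting $t_0\to0$, the integral over $(0,T]$ is at most $H_0-H_T$.

The Donsker–Varadhan inequality states that $\mathbb E_{\nu_t}\psi\le H_t+\ln\mathbb E_{q_t}e^\psi$. Applying it twice gives
$$
\mathbb E_{\nu_t}\|s_t-\nabla\ln q_t\|^2\le\varepsilon_{\rm sc}^2\,(H_0+1)
$$
and
$$
\mathsf{KL}(\nu_T\,\|\,\gamma^d)=H_T+\mathbb E_{\nu_T}\ln\frac{dq_T}{d\gamma^d}\le\Bigl(1+\frac1{2\alpha-1}\Bigr)H_T+\mathsf R_{2\alpha}(q_T\,\|\,\gamma^d).
$$
By Young's inequality,
$$
\mathcal L_s(\nu)\le(1+\eta)(H_0-H_T)+(1+\eta^{-1})\,T\varepsilon_{\rm sc}^2\,(H_0+1).
$$
For $\eta=1/(6\alpha)$ we have $(1+\eta)^2\le1+\frac1{2\alpha-1}$ and $(1+\eta)^2/\eta\le9\alpha$. By hypothesis, $9\alpha T\varepsilon_{\rm sc}^2\le\frac1{2\alpha}$. Put
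$$
\Gamma=\mathsf R_{2\alpha}(q_T\,\|\,\gamma^d)+9\alpha T\varepsilon_{\rm sc}^2+\varepsilon^2 .
$$
Substituting these bounds in (9) yields
$$
\mathsf{KL}(\nu\,\|\,\widehat q)\le\Bigl(1+\frac1{2\alpha-1}+\frac1{2\alpha}\Bigr)H_0+\Gamma\le\frac\alpha{\alpha-1}\,H_0+\Gamma . \tag{19}
$$

Taking $\nu=q$ shows that $q\ll\widehat q$ and that $\psi=(\alpha-1)\ln(dq/d\widehat q)$ is $q$-integrable. For general $\nu$, (19) can then be rewritten as
$$
\mathbb E_\nu\psi-\mathsf{KL}(\nu\,\|\,q)\le(\alpha-1)\,\Gamma .
$$
Choose $\nu\propto e^{\min(\psi,M)}q$. The left side is then at least $\ln\mathbb E_qe^{\min(\psi,M)}$. Letting $M\to\infty$ gives $\mathsf R_\alpha(q\|\widehat q)\le\Gamma$.

It remains to bound the initialization term. Let $\epsilon=e^{-2T}$ and $\varsigma=1+(2\alpha-1)\epsilon\ge1$. The formula for the Rényi divergence between Gaussians gives
$$
\mathsf R_{2\alpha}\bigl(\mathcal N(\sqrt\epsilon\,x,(1-\epsilon)I)\,\|\,\gamma^d\bigr)=\frac{\alpha\epsilon\|x\|^2}{\varsigma}-\frac{d\ln\varsigma}{2(2\alpha-1)}-\frac d2\ln(1-\epsilon)\le\epsilon\,(\alpha\|x\|^2+d).
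$$
The functional $\exp\bigl((2\alpha-1)\mathsf R_{2\alpha}(\cdot\|\gamma^d)\bigr)$ is convex, so
$$
\mathsf R_{2\alpha}(q_T\,\|\,\gamma^d)\le\epsilon d+\frac1{2\alpha-1}\ln\mathbb E_q\exp\bigl((2\alpha-1)\,\alpha\epsilon\,\|\cdot\|^2\bigr).
$$
Since $(2\alpha-1)\alpha\epsilon\,\mathfrak m^2\le1$, Jensen's inequality bounds the last term by $\alpha\epsilon\,\mathfrak m^2$. ∎
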